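# Linear control of discrete-time bilinear systems with a contracting input sequence: Global convergence and overshoot guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that for a class of discrete-time bilinear systems, nonlinear feedback can be replaced by linear feedback with memory and time-varying gains. We consider exactly known, noise-free systems whose linear part is controllable and observable, and for which some finite input sequence has a Schur stable transition matrix. Suppose that every compact set can be driven to the origin by some continuous state-feedback controller. Then, a single linear time-varying output-feedback controller of finite order drives every initial state to the origin exponentially fast, however unstable the system is. The controller uses the system itself to evaluate products. For a ball of radius $R$, it can be chosen periodic, with period $O(\log R)$ and a transient peak polynomial in $R$. Conversely, under a nondegeneracy condition, every linear controller has a peak of order at least $R^2$ if the open-loop spectral radius exceeds two. The constant two is sharp.

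## I. INTRODUCTION

Bilinear systems describe many processes in engineering and biology [1], and they serve as surrogate models in Koopman-based control [2]. Their only nonlinearity is a product of input and state. A linear feedback turns this product into a quadratic term, which dominates the closed loop far from the origin. For this reason, linear control of unstable bilinear systems in discrete time is regarded as a local technique.

Existing designs reflect this view. Linear state feedback with a bounded region of attraction is obtained from linear matrix inequalities (LMIs) in [3]–[5]. Strässer, Berberich, and Allgöwer [6] enlarge the certified region by gain-scheduling, which leads to a rational controller. Sum-of-squares methods yield more general rational controllers [7]–[9], with global guarantees if the resulting programs are feasible. In [8], [9], the rational form is motivated by the failure of static linear and polynomial feedback to stabilize globally. For continuous-time systems, semiglobal output feedback is achieved in [10] by a nonlinear hybrid controller.

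Our starting point is that the controller of [6] is linear in the state and in the product $u\otimes z$. The system forms this product itself, so a linear controller with memory can observe its effect and reuse it. We ask whether any nonlinearity in the controller is needed at all.

The contribution of this paper is to answer this question for exactly known, noise-free systems with a controllable and observable linear part and a contracting input sequence. If continuous state-feedback controllers can attract all compact sets, then one linear time-varying output-feedback controller attracts the whole state space (Theorem 6). In fact, it suffices that a continuous controller attracts one particular closed curve, so a regional certificate as in [6] can imply the global result. We also bound the cost of linearity. The transient peak can be kept polynomial in the size of the region (Theorem 9), and for nondegenerate systems it is at least quadratic once $\rho(A)>2$ (Theorem 10).

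The closest earlier idea is the linear periodic adaptive control of Miller and Luo [11], [12]. There, fast probing of a linear continuous-time system evaluates polynomials in its unknown parameters. Extracting monomials from a nonlinearity by finite differences is also standard for neural networks [13]. Further, we use loops through the origin as in Coron's return method [14], and stabilizing open-loop inputs as in vibrational control [15].

The new difficulty is that computation takes time. Each step at most doubles the degree of the available polynomials, whereas the state may grow by an arbitrarily large factor. Thus, the state can leave the region on which a control law is being approximated before the approximation is finished. Our construction is designed to overcome this, and the same effect yields the lower bounds.

Section II shows how the system evaluates products. Section III contains the controller design, and Section IV treats transient performance. Examples and conclusions follow in Sections V and VI.

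*Notation:* We use Euclidean and induced norms, and $\mathcal B_R$ is the closed ball of radius $R$ around $0\in\mathbb R^N$. The spectral radius is $\rho(\cdot)$, and $e_l$ is the $l$-th unit vector. A *word* is a finite input sequence. Words are concatenated from left to right in time, $w^n$ is the $n$-fold repetition of $w$, and $0^n$ is the zero word of length $n$.

## II. BILINEAR SYSTEMS AS MULTIPLICATION DEVICES

We first state the problem (Section II-A) and then describe what a linear controller can compute (Section II-B).

### A. Problem setting

We consider
$$z_+=Az+B_0u+\sum_{j=1}^m u^jB_jz,\qquad y=Cz,\tag{1}$$
with $z\in\mathbb R^N$ and $u\in\mathbb R^m$. Define $A(u)=A+\sum_j u^jB_j$ and $B(z)=B_0+[B_1z\ \cdots\ B_mz]$, so that
$$z_+=A(u)z+B_0u=Az+B(z)u.$$
A word $w=(u_0,\dots,u_{n-1})$ moves the state $z$ to
$$F(z,w)=M(w)z+F(0,w),\qquad M(w)=A(u_{n-1})\cdots A(u_0).$$
We call $w$ *contracting* if $\rho(M(w))<1$, and a *loop* if $F(0,w)=0$.

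**Assumption 1.** The pair $(A,B_0)$ is controllable, the pair $(C,A)$ is observable, and $B_1,\dots,B_m$ are not all zero.

**Assumption 2.** There exists a contracting word.

Assumption 2 puts no bound on $\rho(A)$. It holds if $A(u)$ is Schur stable for one $u$. It also holds if the homogeneous system $z_+=A(u)z$ can steer each state to zero, since annihilating the images of the unit vectors one after another gives a word with $M(w)=0$.

A *continuous controller* is a sequence of continuous maps $u_k=\kappa_k(z_0,\dots,z_k)$ with $\kappa_k(0,\dots,0)=0$. It *attracts* a compact set if $z_k\to0$ uniformly for $z_0$ in that set. This covers static, dynamic, and time-varying state feedback. The maps need only be defined along the trajectories in question. A *linear controller* has the form
$$\xi_{k+1}=E_k\xi_k+G_ky_k,\qquad u_k=H_k\xi_k+J_ky_k,\qquad \xi_0=0,\tag{2}$$
and its order is the dimension of $\xi$. Under (2), both $z_k$ and $u_k$ are polynomials in $z_0$ of degree at most $2^k$ without constant term.

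By controllability and the implicit function theorem, each small $z$ is steered to zero by a word of length $N$ which depends continuously on $z$ and vanishes for $z=0$. Hence, if a continuous controller attracts a compact set $\mathcal K\ni0$, there is a continuous map $\phi$ from $\mathcal K$ to words of a fixed length with
$$F(z,\phi(z))=0,\qquad \phi(0)=0.\tag{3}$$

### B. Routines and their linear implementation

We describe controllers as *routines*. A routine acts on the system and on finitely many real registers through a fixed finite sequence of the following instructions.

- *Combine:* Store a linear combination of registers. This takes no time.
- *Apply:* Apply one input which is a linear function of the registers.
- *Read:* Apply $0^N$ and store the state at which these $N$ steps began.
- *Multiply:* Apply $0^\tau$ and store the product of two registers. The integer $\tau$ is fixed below.

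A routine is *linear* if it does not multiply. By observability, the result of a read is a linear function of $N$ outputs. Thus, a linear routine is a controller (2) whose state consists of the registers and an output buffer. No nonzero constant is available, so routines can evaluate only polynomials without constant term.

**Proposition 3.** *Let Assumption 1 hold, and suppose that every state can be steered to zero by some word. Then, there exist $\tau$ and a sequence of linear routines of duration $\tau$ with the following property. Started at the state $z$ with two registers $\xi_1,\xi_2$, their inputs converge to zero and their results converge to $\xi_1\xi_2$, locally uniformly in $(z,\xi_1,\xi_2)$. They write only to a fixed finite set of scratch registers.*

*Proof.* See the Appendix. ∎

Composition preserves locally uniform convergence of continuous maps. Therefore, the states and inputs of any routine are approximated arbitrarily well, on compact sets, by those of a linear routine of the same duration. The number of additional registers depends only on the system. Note that each product still costs $\tau$ steps, during which the state is multiplied by $A^\tau$.

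## III. CONTROLLER DESIGN FOR BILINEAR SYSTEMS

In Section III-A, we construct a control law scheduled by one scalar $s\in[0,1]$. In Section III-B, we compute a suitable $s$ fast enough. Both parts rely on the following *loop condition*:

> There is a contracting loop $w_\star$ such that some continuous controller attracts the closed curve $\gamma(s)=F(0,sw_\star)$, $s\in[0,1]$.

Under this condition, $F(z,w_\star^n)\to0$ for every $z$. With Assumption 1, every state can then be steered to zero, and Proposition 3 applies.

### A. Scheduled control law

Throughout this subsection, Assumption 1 and the loop condition hold.

**Lemma 4.** *For every $\varepsilon>0$, there is a continuous path $V(s)$, $s\in[0,1]$, of loops of equal length with $V(0)=0$ and $\|M(V(1))\|\le\varepsilon$.*

*Proof.* Take $\phi$ as in (3) on the curve $\gamma$, and let $q$ and $q'$ be the lengths of $w_\star$ and $\phi$. For $j=0,\dots,n-1$ and $s\in[0,1]$, consider the loops
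$$w_\star^{\,j}\;(sw_\star)\;\phi(\gamma(s))\;0^{(n-1-j)q}.$$
Since $\gamma(0)=\gamma(1)=0$ and $\phi(0)=0$, the word for $(j,1)$ equals the word for $(j+1,0)$. Thus, these pieces form a continuous path starting at the zero word. Its endpoint has transition matrix $A^{q'}M(w_\star)^n$, which tends to zero as $n\to\infty$. ∎

Next, choose $K\in\mathbb R^{mN\times N}$ such that the word $Kx$ steers the linear system $(A,B_0)$ from $x$ to zero. Given a register $s$, a *correction* reads the state $x$, multiplies its $N$ entries by $s$, and applies the word $(1-s)Kx'$. Here, $x'=A^{N+N\tau}x$ is the state at that moment. The resulting state is
$$\Psi_s(x)=F(x',(1-s)Kx').$$
Its linear part is $sA^Nx'$. Each nonlinear term of $F(x',v)$ contains a factor from $v$ and at most one factor from $x'$. For bounded $v$, these terms are therefore $O(\|v\|(\|x'\|+\|v\|))$. Hence, there is $c_0\ge1$ such that
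$$\|\Psi_s(x)\|\le c_0\big(s+(1-s)\|x\|\big)\|x\|\tag{4}$$
whenever $s\in[0,1]$ and $(1-s)\|x\|\le1$.

For $s=0$, the multiplications can be replaced by waiting. We call this linear routine a *squaring step*. Its map $\Psi_0$ is a polynomial of degree at most $N+1$ without constant or linear terms. By (4), its iterates satisfy
$$\|\Psi_0^r(x)\|\le2^{1-2^r}\|x\|\quad\text{for }\|x\|\le1/(2c_0).\tag{5}$$

Finally, a *round* applies a stored word $W(s)$ and then a correction. It maps $z$ to $\Phi_s(z)=\Psi_s(F(z,W(s)))$.

**Lemma 5.** *There exist $\delta\in(0,1/(2c_0)]$, $L>0$, and a word $W(s)$, polynomial in $s$ with $W(0)=0$, such that the following holds. If*
$$s\in[0,1],\qquad(1-s)\|z\|\le\delta,\tag{6}$$
*then (6) also holds for $\Phi_s(z)$, and*
$$\|\Phi_s^n(z)\|\le2^{-n}\|z\|+\min\{\delta/2,\,2Ls\}\quad\text{for all }n\ge0.\tag{7}$$

*Proof.* Take $V$ from Lemma 4 with $\varepsilon=1/(8c_0)$, and define
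$$\Gamma=1+\max_s\|M(V(s))\|,\qquad\delta=1/(8c_0\Gamma^2).$$
Reparametrize $V$ so that it equals $V(1)$ on $[\delta,1]$, which does not change $\Gamma$. By the Weierstrass theorem, there is a polynomial $W$ with $W(0)=0$ which is so close to $V$ that

- $\|M(W(s))\|\le\Gamma$ on $[0,1]$,
- $\|M(W(s))\|\le1/(4c_0)$ on $[\delta,1]$,
- $b(s)=F(0,W(s))$ satisfies $2c_0\|b(s)\|\le\delta/4$ on $[0,1]$.

Since $b$ is a polynomial with $b(0)=0$, we also have $2c_0\|b(s)\|\le Ls$ for some $L$.

Let (6) hold and put $x=M(W(s))z+b(s)$. Then, $(1-s)\|x\|\le2\Gamma\delta\le1$, so (4) applies. For $s\ge\delta$, it gives
$$\|\Psi_s(x)\|\le2c_0\|x\|\le\tfrac12\|z\|+2c_0\|b(s)\|.$$
For $s<\delta$, it gives
$$\|\Psi_s(x)\|\le3c_0\Gamma\delta\,\big(\Gamma\|z\|+\|b(s)\|\big)\le\tfrac12\|z\|+\|b(s)\|.$$
In both cases, $\|\Phi_s(z)\|\le\frac12\|z\|+\min\{\delta/4,Ls\}$. This preserves (6), and iteration yields (7). ∎

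Under (6), the inputs of a round are uniformly bounded. Consequently, all states and inputs within the round are bounded by a fixed multiple of $\|z\|+s$. Similarly, those within a squaring step started at $z\in\mathcal B_\delta$ are bounded by a fixed multiple of $\|z\|$.

The point of Lemma 5 is that the polynomial $W$ is fixed, although $z$ may be arbitrarily large. The only quantity that has to be computed to high accuracy is the scalar $s$.

### B. Linear controller with global convergence

**Theorem 6.** *Under Assumptions 1 and 2, the following statements are equivalent.*

1. *Every compact set is attracted by some continuous controller.*
2. *The loop condition holds.*
3. *There exist one linear controller (2) of finite order, $\beta\in(0,1)$, and a nondecreasing function $c$ such that*
$$\|z_k\|+\|u_k\|\le c(\|z_0\|)\,\beta^k\|z_0\|\quad\text{for all }z_0\in\mathbb R^N,\ k\ge0.\tag{8}$$
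4. *For every $R>0$, there exist a periodic linear controller (2), $c_R>0$, and $\beta_R\in(0,1)$ such that $\|z_k\|\le c_R\beta_R^k\|z_0\|$ for all $z_0\in\mathcal B_R$ and $k\ge0$.*

*Proof.* We first treat the short implications and then construct the controller.

*Part I: 3) ⇒ 4) ⇒ 1) ⇒ 2).* Given 3), choose $T$ with $c(R)\beta^T\le1/2$, and restart the controller with $\xi=0$ every $T$ steps. This gives 4), which clearly implies 1).

Now assume 1), and let $w$ be contracting. The points $x_n=F(0,w^n)$ lie in a ball, on which we choose $\phi$ as in (3). The loop $w^n\phi(x_n)$ has transition matrix $M(\phi(x_n))M(w)^n$, which tends to zero. Hence, it is contracting for large $n$. Its curve $\gamma$ is compact and therefore attracted.

*Part II: Induction scheme for 2) ⇒ 3).* Let $\ell$ be the duration of a round, which is at least that of a squaring step. Put $\beta=2^{-1/\ell}$ and $R_j=2^j\delta$. We construct the controller in stages $j=0,1,\dots$, starting at times $0=k_0<k_1<\cdots$, such that
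$$\|z_{k_j}\|\le\min\{\delta,\beta^{k_j}\|z_0\|\}\quad\text{for }z_0\in\mathcal B_{R_j},\tag{9}$$
$$\|z_k\|+\|u_k\|\le c_1\beta^k\|z_0\|\quad\text{for }z_0\in\mathcal B_{R_{j-1}},\ k_j\le k<k_{j+1},\tag{10}$$
where $c_1$ is independent of $j$. Thus, each stage doubles the captured ball while the states from a smaller ball keep converging.

These properties imply (8). Indeed, on $\mathcal B_{R_{j-1}}$, the bound in (10) holds for all $k\ge k_j$. The finitely many earlier states and inputs are polynomials in $z_0$ which vanish at zero.

Condition (9) is trivial for $j=0$. The first instruction of stage $0$ reads $z_0$, and we keep this value in memory. Fix a polynomial $\pi:[0,1]\to[0,1]$ with
$$\pi(0)=0,\qquad\pi\le\tfrac16\ \text{on }[0,\tfrac1{16}],\qquad\pi\ge\tfrac56\ \text{on }[\tfrac14,1].$$
A Bernstein polynomial of a ramp function has these properties.

Suppose that a linear controller has been constructed up to time $k_j$ and satisfies (9). For a large integer $r$, consider the following routine.

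- a) Perform $r$ squaring steps.
- b) Compute $s_0=\pi(\|z_0\|^2/R_{j+1}^2)$ and iterate $s_{i+1}=3s_i^2-2s_i^3$ up to $t=\lceil r\log_2(N+3)\rceil$. Store $s=s_t$ and $W(s)$.
- c) Perform $n=(N+2)^r$ rounds.

Below, $z_0\in\mathcal B_{R_{j+1}}$. Constants in $O(\cdot)$ may depend on $j$ and on the earlier stages, but not on $r$ or $z_0$.

*Part III: Capturing the larger ball.* The iteration in b) preserves $[0,1]$ and commutes with $s\mapsto1-s$. Since $3s_{i+1}\le(3s_i)^2$ and $2^t\ge(N+3)^r$, we obtain
$$\begin{aligned}s&\le2^{1-(N+3)^r}s_0&&\text{for }z_0\in\mathcal B_{R_{j-1}},\\1-s&\le2^{-(N+3)^r}&&\text{for }z_0\notin\mathcal B_{R_j}.\end{aligned}\tag{11}$$
Step b) lasts $O(r)$ time steps with zero input, so it enlarges the state by at most a factor $2^{O(r)}$. By (5), (9), and $\deg\Psi_0\le N+1$, the state during and at the end of b) satisfies
$$\begin{aligned}\|z\|&\le2^{-2^r+O(r)}\|z_{k_j}\|&&\text{for }z_0\in\mathcal B_{R_j},\\\|z\|&\le2^{O((N+1)^r)}&&\text{for }z_0\in\mathcal B_{R_{j+1}}.\end{aligned}\tag{12}$$
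For large $r$, condition (6) therefore holds at the beginning of c). On $\mathcal B_{R_j}$, this follows from the first line of (12). Elsewhere, it follows from the second lines of (11) and (12). By (7), the final state is bounded by
$$2^{-(N+2)^r+O((N+1)^r)}+\delta/2\le3\delta/4$$
on all of $\mathcal B_{R_{j+1}}$, provided that $r$ is large.

*Part IV: Convergence on the smaller ball.* Let $z_0\in\mathcal B_{R_{j-1}}$. During a), the state is at least halved in each squaring step. Together with (9), this gives a bound of the form (10).

During and at the end of b), we have $k-k_j=O(r)$. Thus, (9) and (12) give $\|z_k\|\le\beta^k\|z_0\|$ for large $r$.

During c), we have $k=O((N+2)^r)$. Since $s_0=O(\|z_0\|)$, (11) gives $s\le\beta^k\|z_0\|$ for large $r$. By (7) and $\beta^\ell=1/2$, the state at the beginning and end of each round satisfies $\|z_k\|\le(1+2L)\beta^k\|z_0\|$.

The bounds stated after Lemma 5 cover the intermediate times. Hence, the routine satisfies (10) with a constant independent of $j$.

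*Part V: Linear implementation.* Fix such an $r$, and approximate the routine by linear ones using Proposition 3. The resulting $z_k$ and $u_k$ are polynomials in $z_0$ of degree at most $2^k$ without constant term, and they converge uniformly on $\mathcal B_{R_{j+1}}$. This space of polynomials is finite-dimensional, so they also converge in the norm $\sup\|q(z_0)\|/\|z_0\|$ on that ball. Hence, some linear routine ends in $\mathcal B_\delta$ and satisfies the bounds of Part IV with their constant increased by one.

Its final state is at most $L'\|z_0\|$ on $\mathcal B_{R_{j+1}}$ for some $L'$. We append further squaring steps. By (5), these reduce the state faster than any exponential, so (9) holds for $j+1$ after finitely many of them. They enlarge the constant in (10) only by a fixed factor. Since (9) carries no constant, nothing accumulates from stage to stage.

Finally, $\pi$ and $W$ are fixed, and all iterations overwrite their registers. Thus, all stages use the same finite set of registers, and the controller has finite order. ∎

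The loop condition concerns only a bounded set. For example, it holds if the curve $\gamma$ of a contracting loop lies in an ellipsoid certified by the LMIs of [6]. Theorem 6 then turns a regional guarantee for rational state feedback into a global one for linear output feedback.

**Remark 7.** The systems satisfying Assumption 1 and the loop condition form an open set. To see this, choose $n$ with $\|A^NM(w_\star)^n\|<1$. For each nearby system, $w_\star^n$ followed by a small word of length $N$ is a contracting loop, and its curve lies in a fixed ball. The nominal controller from 3) brings this ball, in a fixed time, into a neighborhood on which one linear state feedback stabilizes all nearby systems.

**Remark 8.** Theorem 6 is a nominal existence result. The products are obtained from small probing inputs and large gains, so the controllers can be very sensitive to noise. For the global controller, we claim neither bounded gains nor uniformity with respect to the initial time. The periodic controllers clear their memory in each period and give local exponential stability in the usual sense.

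## IV. TRANSIENT PERFORMANCE

Next, we study the peak
$$P(R)=\sup\{\|z_k\|\mid k\ge0,\ z_0\in\mathcal B_R\}.$$
Under Assumption 1 and the loop condition, a continuous controller attracts $\mathcal B_R$, $R\ge1$, with $P(R)=O(R)$. It performs sufficiently many rounds with $s=\min\{1,\|z\|/\delta\}$, updated before each round, and then switches to squaring steps. We compare linear controllers with this benchmark.

We use two classical inequalities [16]. If a polynomial $q$ of degree at most $n$ satisfies $|q|\le1$ on $[-1,1]$, then $|q'|\le n^2$ on $[-1,1]$ (Markov), and
$$|q(x)|\le\big(|x|+\sqrt{1+|x|^2}\big)^n\le\mathrm e^{n|x|}\quad\text{for }x\in\mathbb C$$
(Bernstein). Both extend to vector-valued $q$ by applying linear functionals.

**Theorem 9.** *Let Assumption 1 and the loop condition hold. Let $r$ be the least integer with $2^r\ge4\tau\log_2\max\{\|A\|,2\}$, and put $d=(N+1)^r$. For every $R\ge2$, there is a linear periodic controller with period $O(\log R)$ and order independent of $R$ which at least halves the norm of each state in $\mathcal B_R$ over one period and achieves $P(R)=O(R^{2d})$.*

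*Proof.* Put $p=2^r$ and $q=\|z_0\|^2/R^2\in[0,1]$. First, perform $r$ squaring steps. The monomials of $\Psi_0^r$ have degrees between $p$ and $d$, so the resulting state is $O(R^dq^{p/2})$. The intermediate states are $O(R^d)$.

Next, compute $s=1-(1-q)^{2^t}$ by $t$ iterations of $s\mapsto2s-s^2$, and compute $W(s)$. This takes $\tau t+O(1)$ steps. By the choice of $r$, the state grows by a factor $O(2^{pt/4})$. On the other hand,
$$(1-s)q^{p/2}\le\mathrm e^{-2^tq}q^{p/2}=O(2^{-pt/2}).$$
Thus, $(1-s)\|z\|\le c_22^{-pt/4}R^d$, with $c_2$ independent of $t$ and $R$. Choose the least $t\ge0$ for which this bound is at most $\delta$. Then, (6) holds, $t=O(\log R)$, and all states so far are $O(R^{2d})$.

By (7), $O(\log R)$ rounds lead into $\mathcal B_{3\delta/4}$ with a peak of the same order. A sufficiently accurate linear implementation reaches $\mathcal B_\delta$ at a time $T=O(\log R)$. Since $\deg z_T\le2^T$, Markov's inequality on lines through the origin gives $\|z_T\|\le4^T\|z_0\|$. After $2T+1$ further squaring steps, the norm is at most $\|z_0\|/2$. We then clear the memory and repeat. As before, the number of registers is fixed. ∎

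For the lower bounds, we continue the closed loop to complex initial states. Consider any linear controller with $P=P(R)<\infty$, and let $v\in\mathbb C^N$ be a unit vector. Applying Bernstein's inequality in both variables to $z_k\big(\frac R2(x_1\operatorname{Re}v+x_2\operatorname{Im}v)\big)$ gives
$$\|z_k(\zeta v)\|\le P\exp(4\cdot2^k|\zeta|/R),\qquad\zeta\in\mathbb C.$$
Write $z_k(\zeta v)=\sum_{i\ge1}x_{k,i}\zeta^i$. Cauchy's estimate on $|\zeta|=2^{-k}R$ yields $\|x_{k,i}\|\le\mathrm e^4P(2^k/R)^i$. Consequently, for every $p\ge0$,
$$\Big\|\sum_{i>p}x_{k,i}\zeta^i\Big\|\le2\mathrm e^4P\Big(\frac{2^k|\zeta|}R\Big)^{p+1}\quad\text{if }2^k|\zeta|\le R/2.\tag{13}$$

**Theorem 10.** *Let $A$ be diagonalizable with $\rho=\rho(A)>2$. Suppose that $Av=\lambda v$ with $|\lambda|=\rho$, and that $B_1v,\dots,B_mv$ are linearly independent over $\mathbb C$. Then, there is $c>0$ such that every linear controller, even with $C=I$, satisfies $P(R)\ge cR^2$ for all $R>0$.*

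*Proof.* Normalize $\|v\|=1$, and suppose that $P(R)=\varepsilon R^2$ with $\varepsilon$ small. Since $P(R)\ge R$, we have $R\ge1/\varepsilon$. Constants in $O(\cdot)$ depend only on the system.

By linear independence, there are $\eta\in(0,1)$ and $\Lambda>0$ such that
$$\|B(\omega v')u\|\ge(\|B_0\|+1)\|u\|\tag{14}$$
whenever $|\omega|=\Lambda$, $\|v'-v\|\le2\eta$, and $u\in\mathbb C^m$. Let $x_k$ and $g_k$ be the coefficients of $\zeta$ in $z_k(\zeta v)$ and $u_k(\zeta v)$. They satisfy $x_0=v$ and $x_{k+1}=Ax_k+B_0g_k$. We show by induction that
$$\|\lambda^{-k}x_k-v\|\le\eta.\tag{15}$$

Assume (15) up to time $k$, and consider the circle $|\zeta|=\Lambda\rho^{-k}$. There, $2^{k+1}|\zeta|\le2\Lambda\le R/2$. By (13), the nonlinear parts of $z_k(\zeta v)$ and $z_{k+1}(\zeta v)$ are $O(\varepsilon4^k|\zeta|^2)$. In particular, $z_k(\zeta v)=\zeta\lambda^kv'$ with
$$\|v'-v\|\le\eta+O\big(\varepsilon(4/\rho^2)^k\big)\le2\eta.$$
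The identity $B(z_k)u_k=z_{k+1}-Az_k$ also holds for complex initial states. Together with (14), it gives
$$(\|B_0\|+1)\|u_k(\zeta v)\|\le\|B_0\|\,\|g_k\|\,|\zeta|+O(\varepsilon4^k|\zeta|^2).$$
By Cauchy's estimate, the maximum of $\|u_k(\zeta v)\|$ on the circle is at least $\|g_k\||\zeta|$. Hence, $\|g_k\|=O(\varepsilon(4/\rho)^k)$, and the same holds at all earlier times. Since $\|A^i\|=O(\rho^i)$, we obtain
$$\|\lambda^{-k-1}x_{k+1}-v\|=O\Big(\varepsilon\sum_{i=0}^k(4/\rho^2)^i\Big)=O(\varepsilon).$$
For sufficiently small $\varepsilon$, this proves (15) for all $k$. Thus, $\|x_k\|\ge(1-\eta)\rho^k$, which contradicts $\|x_k\|\le\mathrm e^4P2^k/R$ for large $k$. ∎

## V. EXAMPLES

The following examples show that the theorems apply to arbitrarily unstable systems, and they mark the limits of the results.

**Example 11.** Consider
$$z_+=az+(1+z)u,\qquad y=z,\tag{16}$$
which is the first example of [6] for $a=1$. Let $a<0$. The word $(-a)$ has $M=0$. Moreover, $u_0=-az_0$ gives $z_1=-az_0^2\ge0$, and $u_1=-az_1/(1+z_1)$ gives $z_2=0$. By Theorem 6, a linear controller achieves global convergence for every $a<0$.

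*1) The constant two is sharp.* Let $-2\le a<0$. The feedback $u=gz$ with $g=|a|/(2h+1)$ gives $z_+=gz(z-2h)$. It maps $[-h,3h]$ onto $[-h_+,3h_+]$, where
$$h_+=\frac{|a|h^2}{2h+1}<h.$$
Starting at $h=R$, these numbers decrease to zero. Thus, time-varying gains attract $\mathcal B_R$ with $P(R)\le3R$. For every $a<-2$, Theorem 10 gives $P(R)\ge cR^2$ instead.

*2) The optimal exponent is of order $\log|a|$.* We claim that every linear controller satisfies $P(R)\ge cR^{p+1}$, with $c=c(a,p)>0$, if $p\ge1$ is an integer with $3^p<1-a$. Choose $\theta\in(0,1/2)$ with $(1+1/\theta)^p<1-a$.

First, there is $\eta>0$ with the following property. If a polynomial $q$ satisfies $q(0)=1$ and $q(1)=1-a$, and is within $\eta$ of a polynomial of degree at most $p$ on the closed unit disk, then $q$ has a zero of modulus at most $\theta$. Otherwise, take counterexamples with $\eta\to0$ and divide them by their maximum modulus on the disk. A subsequence converges to a nonzero polynomial $\hat q$ of degree at most $p$ with $\hat q(1)=(1-a)\hat q(0)$. By Hurwitz's theorem, its zeros satisfy $|\omega_i|\ge\theta$. This gives the contradiction
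$$1-a=\prod_i|1-1/\omega_i|\le(1+1/\theta)^p.$$

Now suppose that $P(R)=\varepsilon R^{p+1}$ with $\varepsilon$ small, so that $R\ge4$. We construct complex points $\zeta_k$ with $z_k(\zeta_k)=-1$ and $|\zeta_k|\le\theta^k$, starting at $\zeta_0=-1$. Given $\zeta_k$, put $q(\omega)=1+z_{k+1}(\omega\zeta_k)$. Then, $q(0)=1$, and $q(1)=1-a$ by (16). By (13), $q$ differs from its Taylor polynomial of degree $p$ by at most $2^{p+2}\mathrm e^4\varepsilon\le\eta$ on the unit disk. Its zero provides $\zeta_{k+1}$. However, (13) with $p=0$ gives
$$1=|z_k(\zeta_k)|\le2\mathrm e^4P(2\theta)^k/R\to0,$$
which proves the claim.

For (16) with $a<-2$, any two functions $1+a^iz$ with different $i$ span all affine functions. Hence, the construction in the Appendix gives a $\tau$ independent of $a$. Combining the claim with Theorem 9, the best achievable exponent of $R$ in the peak lies between $\log_3(1+|a|)$ and $16\tau\log_2|a|$.

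*3) Memory is necessary.* Let $a<-4$ and $u=gz$. Suppose that an interval of length $h$ containing zero is mapped to one of length $h_+$. The quadratic term gives $h_+\ge|g|h^2/4$, and Markov's inequality gives $|a+g|\le4h_+/h$. Therefore,
$$h_+\ge\frac{|a|h^2}{4(h+1)},$$
which is at least $h$ if $h\ge4/(|a|-4)$. No sequence of memoryless linear gains attracts such an interval.

**Example 12.** For $a<0$ and any $N$, consider
$$z_+^i=z^{i+1}\ \ (i<N),\qquad z_+^N=az^1+(1+z^1)u,\qquad y=z^1.$$
This system satisfies Assumption 1. It consists of $N$ interleaved copies of (16), so it also satisfies Assumption 2 and statement 1) of Theorem 6. All eigenvalues of $A$ have modulus $|a|^{1/N}$. By Remark 7, global linear output feedback thus exists on open sets of single-input systems of every dimension whose eigenvalues are all arbitrarily large.

**Example 13.** Theorem 6 has no version for individual sets. Consider (16) with $a>1$, which satisfies Assumptions 1 and 2. The rational feedback $u=-az/(1+z)$ attracts $\mathcal B_R$ for every $R<1$. Under any continuous controller, once the image of $\mathcal B_R$ contains $[-1,0]$, it does so forever, because $-1$ is mapped to $-a$. A linear controller starts with $u_0=gz_0$ and therefore needs $z_1(\pm R)>-1$. Eliminating $g$ from these two inequalities gives $R<a^{-1/2}$.

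The equivalence of 1) and 4) also fails for general polynomial systems. The system $z_+=z^2+u$ is globally stabilized by $u=-z^2$. Under a linear controller, $z_k$ is monic of degree $2^k$ in $z_0$. By Chebyshev's theorem [16], its maximum modulus on $[-2,2]$ is at least two for all $k$.

## VI. CONCLUSION

We studied discrete-time bilinear systems with a controllable and observable linear part and a contracting input sequence. If continuous controllers attract all compact sets, then one linear time-varying output-feedback controller achieves global exponential convergence in the nominal setting. Nonlinear feedback keeps an advantage in the transient. Linear controllers achieve a polynomial peak, but for nondegenerate systems with spectral radius above two, they cannot achieve a linear one.

We do not know whether Assumption 2 can be dropped from the equivalence of statements 1), 3), and 4) in Theorem 6. Other open questions concern time-invariant linear controllers and the amount of measurement noise that can be tolerated.

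## REFERENCES

[1] R. R. Mohler, *Bilinear Control Processes*. Academic Press, 1973.

[2] Y. Sattar, Y. Jedra, R. Strässer, F. Allgöwer, M. Fazel, and S. Dean, "Learning and control beyond linearity: Towards a non-asymptotic theory for bilinear systems," arXiv:2609.22338, 2026.

[3] F. Amato, C. Cosentino, A. S. Fiorillo, and A. Merola, "Stabilization of bilinear systems via linear state-feedback control," *IEEE Trans. Circuits and Systems II*, vol. 56, pp. 76–80, 2009.

[4] M. V. Khlebnikov, "Quadratic stabilization of discrete-time bilinear systems," *Automation and Remote Control*, vol. 79, pp. 1222–1239, 2018.

[5] A. Bisoffi, C. De Persis, and P. Tesi, "Data-based stabilization of unknown bilinear systems with guaranteed basin of attraction," *Systems & Control Letters*, vol. 145, 104788, 2020.

[6] R. Strässer, J. Berberich, and F. Allgöwer, "Control of bilinear systems using gain-scheduling: Stability and performance guarantees," arXiv:2304.04486, 2023.

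[7] M. Vatani, M. Hovd, and S. Olaru, "Control design and analysis for discrete time bilinear systems using sum of squares methods," in *Proc. 53rd IEEE CDC*, 2014, pp. 3143–3148.

[8] R. Strässer, J. Berberich, and F. Allgöwer, "Koopman-based control using sum-of-squares optimization: Improved stability guarantees and data efficiency," arXiv:2411.03875, 2024.

[9] Y. Xie, Z. Xiong, J. Berberich, A. Papachristodoulou, and F. Allgöwer, "A Koopman set-membership approach for nonlinear data-driven control with stability guarantees," arXiv:2606.01378, 2026.

[10] V. Andrieu, L. Brivadis, J.-P. Gauthier, L. Sacchelli, and U. Serres, "Exponential stabilizability and observability at the target imply semiglobal exponential stabilizability by templated output feedback," arXiv:2401.07587, 2024.

[11] L. Luo and D. Miller, "Near optimal LQR performance for uncertain first order systems," in *Proc. MTNS*, 2002.

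[12] D. E. Miller, "A new approach to model reference adaptive control," *IEEE Trans. Automatic Control*, vol. 48, pp. 743–757, 2003.

[13] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, pp. 861–867, 1993.

[14] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Mathematics of Control, Signals, and Systems*, vol. 5, pp. 295–312, 1992.

[15] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Automatic Control*, vol. 25, pp. 755–762, 1980.

[16] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

## APPENDIX

### A. Proof of Proposition 3

Call a possibly vector-valued function $f(z,\xi_1,\xi_2)$ *available* if the statement of the proposition holds with $f$ in place of $\xi_1\xi_2$, for some duration. Here, $z$ is the state at which the routines start.

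We may use available functions as exact instructions with zero input, because concatenation preserves locally uniform convergence. By a diagonal argument, we may also take further locally uniform limits, as long as the duration and the scratch registers stay fixed. We show in four steps that $\xi_1\xi_2$ is available.

1) Let $\mathcal H$ be a finite set of affine functions of $z$. The spaces
$$\operatorname{span}\{h\circ A^i\mid h\in\mathcal H,\ i\ge j\}$$
are finite-dimensional and decrease with $j$. Thus, they equal a fixed space $\mathcal H_\infty$ for large $j$, and $\mathcal H_\infty\circ A=\mathcal H_\infty$.

Let $\mu$ be one of $\xi_1$, $\xi_2$, $\xi_1\xi_2$, and suppose that $h(z)\mu$ is available for each $h\in\mathcal H$. Starting its computation at time $i$ yields $h(A^iz)\mu$. As long as the functions obtained so far do not span $\mathcal H_\infty$, some $h\circ A^i\in\mathcal H_\infty$ with arbitrarily large $i$ lies outside their span. Hence, finitely many computations on disjoint time intervals make all $g(z)\mu$, $g\in\mathcal H_\infty$, jointly available.

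2) Read $z$, so that the current state $x=A^Nz$ is known. Apply $\varepsilon\xi_1e_l$ and read the resulting state $Ax+\varepsilon\xi_1B(x)e_l$. Subtract $Ax$, divide by $\varepsilon$, and let $\varepsilon\to0$. This shows that $\xi_1h(z)$ is available for each entry $h$ of $B(A^Nz)$, and the same holds for $\xi_2$.

Let $\mathcal H$ be the set of these entries. By 1) and $\mathcal H_\infty\circ A=\mathcal H_\infty$, the state $z$ and all functions $\xi_1g(z)$ and $\xi_2g(z)$, $g\in\mathcal H_\infty$, are jointly available.

3) Compute these quantities and wait until a time $i$ so large that the entries of $B(A^{i'}z)$ belong to $\mathcal H_\infty$ for all $i'\ge i$. Put $x=A^iz$. For $0\le j<N$ and $1\le l,l'\le m$, apply the word $(\varepsilon\xi_1e_l)\,0^j\,(\varepsilon\xi_2e_{l'})$ and read the resulting state
$$A^{j+2}x+\varepsilon\xi_1A^{j+1}B(x)e_l+\varepsilon\xi_2B(A^{j+1}x)e_{l'}+\varepsilon^2\xi_1\xi_2B_{l'}A^jB(x)e_l.$$
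The first three terms are linear combinations of stored quantities. Subtract them, divide by $\varepsilon^2$, and let $\varepsilon\to0$. Thus, $\xi_1\xi_2g(z)$ is available for each $g$ in the set $\mathcal G$ of entries of the matrices $B_{l'}A^jB(A^iz)$. By 1), it remains to show that $1\in\mathcal G_\infty$.

4) Suppose that $1\notin\mathcal G_\infty$. A linear space of affine functions which does not contain $1$ has a common zero. Applying a large power of $A$ to this zero gives a point $x$ such that, for all $k\ge0$,
$$\operatorname{im}B(A^kx)\subseteq\mathcal N:=\bigcap_{l=1}^m\ \bigcap_{j=0}^{N-1}\ker(B_lA^j).$$
By the Cayley–Hamilton theorem, $\mathcal N$ is $A$-invariant. Moreover, $B(z+n)=B(z)$ for $n\in\mathcal N$. By induction, every trajectory starting at $x$ satisfies $z_k\in A^kx+\mathcal N$.

One such trajectory reaches zero, so $A^kx\in\mathcal N$ for some $k$. Then, $B_0=B(A^kx)$ has its image in $\mathcal N$, and controllability gives $\mathcal N=\mathbb R^N$. This means $B_1=\dots=B_m=0$, which contradicts Assumption 1. ∎
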